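# STRONG AND POINTWISE CONVERGENCE OF QUASI-PERIODIC PRODUCTS OF NORM-ONE PROJECTIONS IN $L_p$, $1<p<\infty$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relaxed products of finitely many sunny nonexpansive retractions of a real $L_p$ space, $1<p<\infty$. The order is quasi-periodic and the relaxation parameters vary freely in $[b,1]$, where $b>0$. If the ranges are symmetric about the origin, the iterates converge in norm to a common fixed point. If the retractions are linear and $p\ne2$, or if they are conditional expectations, the iterates also converge almost everywhere and satisfy a maximal inequality in $L_p$. In particular, the solution of Burkholder's conjecture by B. Delyon, F. Delyon and G. Cohen extends from periodic to quasi-periodic products.

**Key Words and Phrases:** Almost everywhere convergence, common fixed point, conditional expectation, maximal inequality, sunny nonexpansive retraction.

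**2020 Mathematics Subject Classification:** 47H09, 47J26, 47A35, 46E30, 60F15.

## 1. Introduction

Let $K_1,\dots,K_m$ be closed convex subsets of a Banach space with nonempty intersection $F$. Projection methods seek a point of $F$ by moving towards one set at a time. Outside Hilbert space, a natural substitute for the nearest point projection onto $K_i$ is the sunny nonexpansive retraction $Q_i$ onto $K_i$, when it exists. Linear projections of norm one are the basic examples.

Aleyner and Reich [2] considered the process
$$x_{n+1}=t_nT_n\big(s_nT_nx_n+(1-s_n)x_n\big)+(1-t_n)x_n, \tag{1}$$
where $T_n$ runs cyclically through finitely many nonexpansive mappings with a common fixed point, $t_n$ stays away from $0$ and $1$, and $s_n$ stays away from $1$. They proved weak convergence in uniformly convex spaces having Opial's property or a Fréchet differentiable norm. For strong convergence they used a second process, with an anchor. We ask whether, for projection methods in $L_p$, the process (1) already converges in norm, and whether the functions $x_n$ converge pointwise.

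For sunny retractions the inner step in (1) has no effect. Thus (1) becomes a special case of
$$x_{n+1}=(1-t_n)x_n+t_nQ_{i(n)}x_n,\qquad 0<b\le t_n\le1. \tag{2}$$
The control $\{i(n)\}$ is called *quasi-periodic* if, for some $L$, any $L$ consecutive terms include all of $1,\dots,m$.

Halperin [16] proved norm convergence of periodic products of orthogonal projections. Sakai [25] extended this to quasi-periodic products, and Melo, da Cruz Neto and de Brito [20] weakened the condition on the control further. Norm convergence can fail for arbitrary controls [18], and also for two nonsymmetric convex sets [17]. In uniformly convex spaces, strong convergence theorems for norm-one projections and for odd mappings were obtained by Bruck and Reich [9], Baillon, Bruck and Reich [5], and Badea and Lyubich [4]. These concern the powers of one mapping, so they do not cover varying orders or parameters. Oppenheim [21] treats quasi-periodic products under conditions on the angles between the projections.

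Burkholder and Chow [10] proved that alternating products of two conditional expectations converge almost everywhere for functions in $L_2$. The theorems of Stein [26] and Rota [24] give this in $L_p$, $p>1$. Burkholder's conjecture on periodic products of more than two conditional expectations was proved by Delyon and Delyon [15] in $L_2$ and by Cohen [11] in $L_p$. Extensions were given by Le Merdy and Xu [19] and by Cohen, Cuny and Lin [12]. The last four papers rely on the spectral theory of a single operator, which is not available for (2).

We prove two theorems about (2) in real $L_p$, $1<p<\infty$. Theorem 3.1 gives norm convergence when the sets $K_i$ are symmetric, for a class of controls which includes the quasi-periodic ones. Theorem 3.2, our main result, assumes that the control is quasi-periodic and that the $Q_i$ are weighted conditional expectations. For $p\neq2$, every linear projection of norm one has this form. The theorem gives almost everywhere convergence and the inequality
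$$\Big\|\sup_n|x_n|\Big\|_p\le C(p,b,L)\,\|x_1\|_p .$$
To our knowledge, this is new even for three ordinary conditional expectations on $L_2$ and $t_n\equiv1$. Neither theorem requires compactness or an angle condition. We also deduce a maximal theorem for time-dependent products of lazy reversible Markov operators.

The first proof follows Sakai's idea of comparing the orbit with an iterate whose residual is small. The additional ingredient is a substitute for the inner product in $L_p$. For the second proof we arrange the values $x_n(\omega)$ in decreasing order, separately at each point $\omega$, and truncate the orbit at the resulting order statistics. Truncation and the ensuing "hole filling" are borrowed from regularity theory, where they go back to De Giorgi [14] and Widman [27]. The last step is modeled on the pathwise proof of Doob's inequality [1].

## 2. Preliminaries

From now on, $(\Omega,\Sigma,\mu)$ is a $\sigma$-finite measure space, $1<p<\infty$, and $X$ is the real space $L_p(\mu)$, with norm $\|\cdot\|$. The norm of $L_2(\mu)$ is written $\|\cdot\|_2$. For real $s$, put
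$$s_+=\max\{s,0\},\qquad j(s)=|s|^{p-1}\operatorname{sgn}s,\qquad Ms=|s|^{p/2}\operatorname{sgn}s .$$
Applied pointwise, $M$ is the Mazur map. It is a homeomorphism of $X$ onto $L_2(\mu)$, and $\|Mx\|_2^2=\|x\|^p$.

A retraction $Q$ of $X$ onto $K$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in X$ and $t\ge0$. Since $X$ is strictly convex, the range of a nonexpansive retraction is closed and convex. We call $K$ *symmetric* if $K=-K$.

**Proposition 2.1.** [8, 22] *If $Q$ is a sunny nonexpansive retraction of $X$ onto $K$, then*
$$\int (x-Qx)\,j(Qx-y)\,d\mu\ge0\qquad\text{for all }x\in X,\ y\in K.$$

Let $\rho\in X$, let $\mathcal G$ be a $\sigma$-algebra of measurable subsets of $\{\rho\ne0\}$, and let $d\nu=|\rho|^p\,d\mu$. The operator given by
$$Px=\rho\,E_\nu(x/\rho\mid\mathcal G)\ \text{ on }\{\rho\neq0\},\qquad Px=0\ \text{ elsewhere}, \tag{3}$$
is called a *weighted conditional expectation*. It is a linear projection of norm at most one, and hence a sunny nonexpansive retraction.

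**Proposition 2.2.** [3] *If $p\ne2$, then every linear projection of norm at most one on $X$ has the form (3).*

Andô's theorem is stated for finite measures; a change of density gives the $\sigma$-finite case. We also need some scalar inequalities.

**Proposition 2.3.** *There are constants $\kappa\in(0,1]$ and $\Lambda\ge1$, depending only on $p$, with the following properties.*

(i) *For all real $s,t$,*
$$|s|^p-|t|^p-p\,j(t)(s-t)\ge\kappa(Ms-Mt)^2.$$

(ii) *For $\beta\ge0$, the function $f_\beta(s)=(s^{p/2}-\beta)_+^2$ is continuously differentiable on $[0,\infty)$, and $0\le f_\beta'(s)\le ps^{p-1}$. Both $f_\beta(s)$ and $\Lambda s^p-f_\beta(s)$ are convex, and for $s,t\ge0$,*
$$f_\beta(s)-f_\beta(t)-f_\beta'(t)(s-t)\ge\kappa\Big(\sqrt{f_\beta(s)}-\sqrt{f_\beta(t)}\Big)^2. \tag{4}$$

**Proof.** In (i), the case $t=0$ is clear, and otherwise we may take $t=1$ by homogeneity. The left-hand side divided by $(Ms-1)^2$ is positive and continuous for $s\ne1$. It tends to $2(p-1)/p$ as $s\to1$ and to $1$ as $|s|\to\infty$. This proves (i).

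The derivative $f_\beta'$ vanishes where $s^{p/2}\le\beta$. Elsewhere,
$$f_\beta'(s)=ps^{p/2-1}(s^{p/2}-\beta),\qquad f_\beta''(s)=ps^{p-2}\Big[p-1-\Big(\frac p2-1\Big)\beta s^{-p/2}\Big].$$
The bracket lies between $p-1$ and $p/2$. This gives all of (ii) except (4).

If $p\ge2$, then $g=\sqrt{f_\beta}$ is convex, and (4) follows from
$$g(s)^2-g(t)^2=2g(t)(g(s)-g(t))+(g(s)-g(t))^2.$$
If $p<2$, then $g=f_\beta^{1/p}$ is convex, since $g'(s)=(1-\beta s^{-p/2})_+^{2/p-1}$ is nondecreasing. Thus $p\,g(t)^{p-1}(g(s)-g(t))\ge f_\beta'(t)(s-t)$, and (4) follows by applying (i) to $g(s)$ and $g(t)$. □

The next two propositions are used only for norm convergence. The first is a version of the rigidity found by Davis and Enflo [13] for nonexpansive retracts of $\ell_p$. We include a proof, which uses minimal points in the sense of [7] and the interpolation argument of Baker and Pixley [6].

**Proposition 2.4.** *Let $p\ne2$ and let $K$ be a symmetric nonexpansive retract of $X$. Suppose that $h:\mathbb R^2\to\mathbb R$ is $1$-Lipschitz for the maximum norm and that $h(\lambda a)=\lambda h(a)$ for all $\lambda\in\mathbb R$ and $a\in\mathbb R^2$. Then $h(w,y)\in K$ whenever $w,y\in K$.*

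**Proof.** We first show that $K$ contains the pointwise median of any three of its elements. Let $\mathcal C$ be the set of functions $g:\mathbb R^3\to\mathbb R$ which are nondecreasing in each variable, satisfy
$$g(\lambda a+(c,c,c))=\lambda g(a)+c\qquad(\lambda,c\in\mathbb R),$$
and, applied pointwise, map $K^3$ into $K$. Such functions vanish at $0$ and are $1$-Lipschitz for the maximum norm. The set $\mathcal C$ is convex and contains the coordinate functions. By the Arzelà–Ascoli and dominated convergence theorems, it is compact for locally uniform convergence.

Let $B(a_1,a_2,a_3)$ be the minimizer of $s\mapsto\sum_r|s-a_r|^p$, that is, the root of $\sum_rj(s-a_r)=0$. If $y_1,y_2,y_3\in K$, then $B(y_1,y_2,y_3)$ is the unique minimizer of $z\mapsto\sum_r\|z-y_r\|^p$. A nonexpansive retraction onto $K$ does not increase this sum, so the minimizer lies in $K$. Hence $B\in\mathcal C$, and $B(g_1,g_2,g_3)\in\mathcal C$ whenever $g_1,g_2,g_3\in\mathcal C$.

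Let $\delta_1,\delta_2,\delta_3$ be the unit vectors of $\mathbb R^3$, and put
$$S=\{(g(\delta_1),g(\delta_2),g(\delta_3)):g\in\mathcal C\}.$$
This compact convex set contains the unit vectors and is stable under coordinatewise application of $B$. It therefore contains $(\tau,\tau,\tau)$, where
$$\tau=B(1,0,0)=\big(1+2^{1/(p-1)}\big)^{-1}\neq\tfrac13 .$$
In particular, $S$ has nonempty interior.

Suppose that $0\notin S$. A convex body is the intersection of its supporting half-spaces at points with a unique supporting plane [23, Theorem 18.8]. So there is such a point $\xi\in S$ whose outer normal $\zeta$ satisfies $\zeta\cdot\xi<0$. Then $\zeta_l=\zeta\cdot\delta_l<0$ for each $l$. The half-space $\{a:\zeta\cdot a\le0\}$ is the closure of the increasing union of the sets $\lambda(S-\xi)$, $\lambda>0$, and is thus stable under $B$. It contains the vectors $\pm a^{(r)}$, $r=1,2,3$, where
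$$a^{(r)}_l=\big((\delta_r)_l-\tfrac13\big)/\zeta_l.$$
But $\zeta\cdot B(\pm a^{(1)},\pm a^{(2)},\pm a^{(3)})=\pm(3\tau-1)$, and one of these two numbers is positive. This is a contradiction.

Hence some $g\in\mathcal C$ vanishes at all three unit vectors. It follows that $g(a)=s$ whenever two coordinates of $a$ equal $s$. By monotonicity, $g$ is the median.

Now let $\mathcal H$ be the set of functions which satisfy both the hypotheses and the conclusion of the proposition. It is compact for locally uniform convergence and stable under medians. Since $K$ is convex and symmetric, $\mathcal H$ contains all linear forms of norm at most one on $(\mathbb R^2,\|\cdot\|_\infty)$. For the given $h$, any $a,a'\in\mathbb R^2$ and any real $\lambda,\lambda'$,
$$|\lambda h(a)+\lambda'h(a')|=|h(\lambda a)-h(-\lambda'a')|\le\|\lambda a+\lambda'a'\|_\infty .$$
So one of these linear forms agrees with $h$ at $a$ and $a'$.

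By induction, $h$ agrees with a member of $\mathcal H$ on every finite set. Indeed, given at least three points, omit in turn the first, the second and the third, choose an interpolating member of $\mathcal H$ each time, and take the median of these three functions. Compactness now gives $h\in\mathcal H$. □

**Proposition 2.5.** *There are a continuous function $\Gamma:\mathbb R^2\to\mathbb R$ with $|\Gamma(a,c)|\le|ac|$ and a constant $C$, both depending only on $p$, such that:*

(i) $\Gamma(c,c)=c^2$ *and* $(a-c)^2\le2\big(a^2+c^2-2\Gamma(a,c)\big)$;

(ii) $|\Gamma(a,c)-\Gamma(a',c)-\Gamma(a,c')+\Gamma(a',c')|\le C|a-a'|\,|c-c'|$;

(iii) *if $Q$ is a sunny nonexpansive retraction of $X$ onto a symmetric set $K$, $y\in K$, $x\in X$, and $x'$ lies on the segment from $x$ to $Qx$, then*
$$\int\big[\Gamma(Mx',My)-\Gamma(Mx,My)\big]\,d\mu\le C\big(\|x\|^p-\|x'\|^p\big).$$

**Proof.** Let $p\ne2$. Choose a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[1/2,2]$, with $\chi(1)=1$. Set $\Gamma(a,c)=ac\,\chi(a/c)$ for $c\ne0$ and $\Gamma(a,0)=0$. Part (i) follows by considering $ac>0$ and $ac\le0$ separately. Since $\Gamma$ is homogeneous of degree two and smooth off the origin, its gradient is Lipschitz. This gives (ii).

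For $t\ne0$ we have $\Gamma(Ms,Mt)=|t|^p\varphi(s/t)$, where $\varphi$ is smooth and has compact support in $(0,\infty)$. For small $\epsilon>0$, define
$$\Phi(s,t)=\frac{|s|^p}{p}+\epsilon\,\Gamma(Ms,Mt),\qquad H(r)=r-j^{-1}\big(j(r)+\epsilon\varphi'(r)\big).$$
Put $h(s,t)=tH(s/t)$ for $t\neq0$ and $h(s,0)=0$. Then
$$\partial_s\Phi(s,t)=j\big(s-h(s,t)\big). \tag{5}$$
The function $H$ vanishes off the support of $\varphi$ and tends to zero in $C^1$ as $\epsilon\to0$. The partial derivatives of $h$ are $H'(r)$ and $H(r)-rH'(r)$, where $r=s/t$. We may therefore fix $\epsilon$ so that $h$ satisfies the hypotheses of Proposition 2.4. By (5), $\Phi$ is then convex in $s$.

With $w=Qx$, Propositions 2.4 and 2.1 yield
$$\int\big[\Phi(x,y)-\Phi(w,y)\big]\,d\mu\ge\int(x-w)\,j\big(w-h(w,y)\big)\,d\mu\ge0 .$$
By convexity, $\int\Phi(x',y)\,d\mu\le\int\Phi(x,y)\,d\mu$, which is (iii).

If $p=2$, the same argument applies with $\Gamma(a,c)=ac$, $\epsilon=1$ and $h(s,t)=-t$, since $-y\in K$. □

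## 3. Convergence Theorems

Let $Q_1,\dots,Q_m$ be sunny nonexpansive retractions of $X$ onto symmetric sets $K_1,\dots,K_m$. Their common fixed point set $F=\bigcap_iK_i$ contains $0$. Given $x_1\in X$, a control $i:\mathbb N\to\{1,\dots,m\}$ and parameters $t_n\in[b,1]$, where $b>0$, define $\{x_n\}$ by (2). For $L\ge m$, put
$$\mathcal N_L=\big\{n:\{i(n),\dots,i(n+L-1)\}=\{1,\dots,m\}\big\}.$$
The control is quasi-periodic exactly when $\mathcal N_L=\mathbb N$ for some $L$. Below, $c$ and $C$ denote positive constants which depend only on $p$, $b$ and $L$, and may change from line to line.

**Theorem 3.1.** *Let $Q_1,\dots,Q_m$ be sunny nonexpansive retractions of $X$ onto symmetric sets, and suppose that $\sum_{n\in\mathcal N_L}1/n=\infty$ for some $L$. Then the process (2) converges in norm to a point $z\in F$.*

*If the $Q_i$ are linear, then $z$ is the unique point of $F$ such that $\int(x_1-z)\,j(y)\,d\mu=0$ for all $y\in F$.*

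**Proof.** Put
$$u_n=Mx_n,\qquad \hat u_n=MQ_{i(n)}x_n,\qquad \ell_n=\|x_n\|^p-\|x_{n+1}\|^p .$$
At almost every point, $u_{n+1}$ lies between $u_n$ and $\hat u_n$. Convexity, Proposition 2.3(i) and Proposition 2.1 with $y=0$ give
$$\ell_n\ge t_n\big(\|x_n\|^p-\|Q_{i(n)}x_n\|^p\big)\ge b\kappa\|u_n-\hat u_n\|_2^2\ge b\kappa\|u_n-u_{n+1}\|_2^2 . \tag{6}$$

For $n\in\mathcal N_L$ and $1\le i\le m$, let $s(n,i)$ be the first index $s\ge n$ with $i(s)=i$. Thus $s(n,i)<n+L$. Define
$$u_n^i=\hat u_{s(n,i)}\in M(K_i),\qquad e_n=\sum_{i=1}^m\|u_n-u_n^i\|_2^2 .$$
By (6) and the triangle inequality, $e_n\le C(\ell_n+\dots+\ell_{n+L-1})$. Hence
$$\sum_{n\in\mathcal N_L}e_n\le C\sum_{n=1}^\infty\ell_n\le C\|x_1\|^p. \tag{7}$$
The hypothesis on the control now shows that $ne_n\to0$ along some subsequence of $\mathcal N_L$.

Fix $n\in\mathcal N_L$. Apply Proposition 2.5(iii) to the $r$-th step, with $My=u_n^{i(r)}$, and then use part (ii) to replace $u_n^{i(r)}$ by $u_n$. In view of (6), we obtain
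$$\int\big[\Gamma(u_{r+1},u_n)-\Gamma(u_r,u_n)\big]\,d\mu\le C\ell_r+C\sqrt{\ell_re_n}\le C(\ell_r+e_n).$$
For $a<n$, we sum over $a\le r<n$ and use Proposition 2.5(i). This gives
$$\|u_a-u_n\|_2^2\le2\big(\|x_a\|^p-\|x_n\|^p\big)+4\int\big[\Gamma(u_n,u_n)-\Gamma(u_a,u_n)\big]\,d\mu\le C\sum_{r\ge a}\ell_r+Cne_n .$$
Letting $n\to\infty$ along the chosen subsequence, we find that
$$\|u_a-u_{a'}\|_2^2\le C\sum_{r\ge a}\ell_r\qquad(a'\ge a).$$
Thus $\{u_n\}$ converges in $L_2$, and $\{x_n\}$ converges in $X$ to some $z$. Along the same subsequence $u_n^i\to Mz$, so $z\in K_i$ for every $i$.

If the $Q_i$ are linear, Proposition 2.1 gives $\int(x_n-x_{n+1})\,j(y)\,d\mu=0$ for $y\in F$. Summation yields the stated identity. If $z'\in F$ also satisfies it, then the choice $y=z-z'$ gives $z=z'$. □

The hypothesis on the control holds almost surely when the $i(n)$ are independent and identically distributed and each index has positive probability, because $\mathcal N_m$ then has positive density. For pointwise convergence we assume that the control is quasi-periodic.

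**Theorem 3.2.** *Let $Q_1,\dots,Q_m$ be weighted conditional expectations on $X$. In particular, they may be ordinary conditional expectations on a probability space or, if $p\ne2$, arbitrary linear projections of norm one. Suppose that $\mathcal N_L=\mathbb N$. Then the process (2) satisfies*
$$\Big\|\sup_{n\ge1}|x_n|\Big\|\le C\|x_1\|, \tag{8}$$
*where $C$ depends only on $p$, $b$ and $L$. Moreover, $\{x_n\}$ converges almost everywhere to the point $z$ of Theorem 3.1.*

**Proof.** It is enough to prove (8). Indeed, $\{x_n-z\}_{n\ge a}$ is a process of the same kind, so (8) and Theorem 3.1 give
$$\Big\|\sup_{n\ge a}|x_n-z|\Big\|\le C\|x_a-z\|\to0 .$$
The suprema decrease with $a$, and therefore tend to zero almost everywhere.

Replace $x_1$ by $|x_1|$ and each weight $\rho$ in (3) by $|\rho|$. By induction, the new process dominates $|x_n|$ pointwise. We may therefore assume that the weights and all the $x_n$ are nonnegative.

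We keep the notation of the preceding proof. If $Q_i$ has weight $\rho_i$ and $\sigma$-algebra $\mathcal G_i$, let
$$V_i=\{\rho_i^{p/2}g\in L_2(\mu):\ g\ge0\text{ is }\mathcal G_i\text{-measurable}\},$$
where the functions are taken to be zero on $\{\rho_i=0\}$. This convex cone contains every $u_n^i$. It is stable under maxima, minima and positive parts of differences.

*Step 1. Two truncation inequalities.* Fix $n$, a nonnegative function $\beta\in L_2(\mu)$ and a function $\beta'\in V_{i(n)}$. Put
$$A=\{u_n>\beta\}\cup\{u_{n+1}>\beta\}\cup\{\hat u_n>\beta'\}$$
and
$$R=\big[(u_n-\beta)_+-(u_{n+1}-\beta)_+\big]^2+\big[(u_n-\beta)_+-(\hat u_n-\beta')_+\big]^2 .$$
We claim that
$$\|(u_n-\beta)_+\|_2^2-\|(u_{n+1}-\beta)_+\|_2^2\ \ge\ c\int R\,d\mu-C\int_A(\beta-\beta')^2\,d\mu \tag{9}$$
and
$$\|(u_n-\beta)_+\|_2^2-\|(u_{n+1}-\beta)_+\|_2^2\ \le\ C\ell_n+C\|\beta-\beta'\|_2^2 . \tag{10}$$

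Let $i=i(n)$ and $w=Q_ix_n$. Write $w=\rho_ig_0$ and $\beta'=\rho_i^{p/2}g$, with $g_0$ and $g$ measurable for $\mathcal G_i$. Then $f_{\beta'}'(w)=\rho_i^{p-1}f_g'(g_0)$. Here $f_g'(g_0)$ is $\mathcal G_i$-measurable and bounded by $pg_0^{p-1}$. By (3), the function $Z=(x_n-w)f_{\beta'}'(w)$ is integrable and
$$\int Z\,d\mu=0. \tag{11}$$

We now work at a fixed point of $\Omega$. Set
$$\eta=|\beta-\beta'|,\qquad d=|(u_n-\beta')_+-(\hat u_n-\beta')_+|,$$
and, for $r\ge0$,
$$D(r)=(u_n-r)_+^2-(u_{n+1}-r)_+^2,\qquad \Delta(r)=(u_n-r)_+-(u_{n+1}-r)_+ .$$
Then $D'=-2\Delta$, the function $\Delta$ is $1$-Lipschitz, and $|\Delta(\beta')|\le d$. Consequently,
$$|D(\beta)-D(\beta')|\le2\eta(d+\eta),\qquad R\le2(d+\eta)^2 .$$
By the convexity of $f_{\beta'}$ and by (4),
$$D(\beta')\ge t_n\big(f_{\beta'}(x_n)-f_{\beta'}(w)\big)\ge t_nZ+b\kappa d^2 .$$
Young's inequality now gives $D(\beta)\ge t_nZ+cR-C\eta^2$. Outside $A$, the quantities $D(\beta)$, $Z$ and $R$ all vanish. We may thus replace $\eta^2$ by $\eta^2\mathbf 1_A$. Integrating and using (11), we obtain (9).

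For (10), consider the convex function $s\mapsto\Lambda s^p-f_{\beta'}(s)$. Its derivative at $w$, multiplied by $x_n-w$, has integral zero, by (11) for $\beta'$ and for $0$. So the integral of this function at $w$ is at most its integral at $x_n$. By convexity, the same holds with $x_{n+1}$ in place of $w$. In other words,
$$\int D(\beta')\,d\mu\le\Lambda\ell_n.$$
Since $|D(\beta)-D(\beta')|\le2\eta|u_n-u_{n+1}|$, inequality (10) follows from (6).

*Step 2. Order statistics.* Fix integers $a,N\ge1$ and let $I=\{a,\dots,a+N-1\}$. In this step and the next we prove that
$$\Big\|\max_{n\in I}u_n-u_a\Big\|_2^2\le CNe_a. \tag{12}$$

At each point of $\Omega$, arrange the $N$ numbers $\max\{u_n,u_a\}$, $n\in I$, in nonincreasing order:
$$\beta_1\ge\beta_2\ge\dots\ge\beta_N .$$
Thus $\beta_1=\max_{n\in I}u_n$ and $\beta_N=u_a$. Define $\beta_1^i\ge\dots\ge\beta_N^i$ in the same way from the numbers $\max\{u_n^i,u_a^i\}$. Order statistics are built from maxima and minima, so $\beta_k^i\in V_i$. Put
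$$\varepsilon_k=\sum_{i=1}^m\|\beta_k-\beta_k^i\|_2^2,\qquad S_k=\varepsilon_1+\dots+\varepsilon_k .$$
Note that $\varepsilon_N=e_a$.

Fix $k\le N$ and, for $n\ge a$, define
$$v_n=(u_n-\beta_k)_+,\qquad v_n^i=(u_n^i-\beta_k^i)_+,$$
$$A_n=\{v_n>0\}\cup\{v_{n+1}>0\}\cup\{v_n^{i(n)}>0\}.$$
We have $v_a=0$. At each point, fewer than $k$ of the numbers $v_n$, $n\in I$, are nonzero. The same is true of the $v_n^i$ for each $i$. Hence, with $I'=\{a,\dots,a+N+L-2\}$,
$$\sum_{n\in I',\ i(n)=i}\mathbf 1_{A_n}\le3k+L\le Ck\qquad(1\le i\le m). \tag{13}$$

Apply (9) with $\beta=\beta_k$ and $\beta'=\beta_k^{i(n)}$, recalling that $\hat u_n=u_n^{i(n)}$, and sum over $n\in I'$. The left-hand sides telescope to a nonpositive number. By (13),
$$\sum_{n\in I'}\Big(\|v_n-v_{n+1}\|_2^2+\|v_n-v_n^{i(n)}\|_2^2\Big)\le Ck\varepsilon_k .$$
If $n\in I$ and $s=s(n,i)$, then $s\in I'$, $s<n+L$, and
$$v_n-v_n^i=\sum_{r=n}^{s-1}(v_r-v_{r+1})+\big(v_s-v_s^{i(s)}\big).$$
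Therefore
$$\sum_{i=1}^m\sum_{n\in I}\|v_n-v_n^i\|_2^2\le Ck\varepsilon_k . \tag{14}$$

The nonincreasing rearrangements of $(v_n)_{n\in I}$ and $(v_n^i)_{n\in I}$ are $((\beta_r-\beta_k)_+)_{r\le N}$ and $((\beta_r^i-\beta_k^i)_+)_{r\le N}$. Rearranging two vectors in this way does not increase their Euclidean distance. Thus (14) implies
$$\sum_{i=1}^m\sum_{r\le k}\big\|(\beta_r-\beta_r^i)-(\beta_k-\beta_k^i)\big\|_2^2\le Ck\varepsilon_k .$$
It follows that, for some $\theta\in(0,1)$ depending only on $p$, $b$ and $L$,
$$\theta S_k\le k\varepsilon_k\qquad(1\le k\le N).$$
In particular, $S_N\le Ne_a/\theta$, and $S_{k-1}\le(1-\theta/k)S_k$ for $k\ge2$. Iteration gives
$$S_k\le\Big(\frac{k+1}{N+1}\Big)^{\theta}S_N\le C\Big(\frac kN\Big)^{\theta}Ne_a . \tag{15}$$

*Step 3. The gaps between the order statistics.* With $k$ still fixed, we let the truncation level grow with time. For $n\in I$, put
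$$\gamma_n=\beta_k+\frac1{2k}\sum_{r=a}^nv_r,\qquad \gamma_n^i=\beta_k^i+\frac1{2k}\sum_{r=a}^nv_r^i\in V_i .$$
At each point, at most $2k$ of the differences $v_r-v_r^i$, $r\in I$, are nonzero. By the Cauchy–Schwarz inequality,
$$(\gamma_n-\gamma_n^i)^2\le2(\beta_k-\beta_k^i)^2+\frac1k\sum_{r\in I}(v_r-v_r^i)^2 . \tag{16}$$

Apply (9) with $\beta=\gamma_n$ and $\beta'=\gamma_n^{i(n)}$, and discard the term containing $R$. The corresponding set $A$ is contained in $A_n$. Sum over $a\le n\le a+N-2$. Since $(u_a-\gamma_a)_+=0$, inequalities (13), (14) and (16) yield
$$\sum_{n=a+1}^{a+N-1}\int\big[(u_n-\gamma_{n-1})_+^2-(u_n-\gamma_n)_+^2\big]\,d\mu\le Ck\varepsilon_k . \tag{17}$$

Let $\sigma=\sum_{n\in I}v_n$. By convexity, the $n$-th integrand in (17) is at least
$$2(u_n-\gamma_n)_+\,\frac{v_n}{2k}\ \ge\ \frac{v_n}{k}\Big(v_n-\frac{\sigma}{2k}\Big).$$
Since $\sum_{n\in I}v_n^2\ge\sigma^2/k$, the sum of the integrands is at least $\sigma^2/(2k^2)$. Writing $\bar\beta_k=(\beta_1+\dots+\beta_k)/k$, we have $\sigma/k=\bar\beta_k-\beta_k$. Hence
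$$\|\bar\beta_k-\beta_k\|_2^2\le Ck\varepsilon_k\qquad(1\le k\le N). \tag{18}$$

Now $\bar\beta_1=\beta_1$ and $\bar\beta_{k-1}-\bar\beta_k=(\bar\beta_k-\beta_k)/(k-1)$ for $k\ge2$. Thus (18) gives
$$\|\beta_1-\beta_N\|_2\le\sum_{k=2}^N\frac{\|\bar\beta_k-\beta_k\|_2}{k-1}+\|\bar\beta_N-\beta_N\|_2\le C\sum_{k=1}^N\sqrt{\frac{\varepsilon_k}{k}}+C\sqrt{Ne_a}.$$
Split the last sum into the ranges $2^{-l-1}N<k\le2^{-l}N$, $l\ge0$. On each range, $\sum1/k\le2$. By the Cauchy–Schwarz inequality and (15), the $l$-th range contributes at most $C2^{-l\theta/2}\sqrt{Ne_a}$. These bounds are summable, and (12) follows.

*Step 4. Passing to all times.* For $l\ge0$, choose $n_l\in[2^l,2^{l+1})$ at which $e_n$ is smallest on that range. Then $n_0=1$, $n_{l+1}-n_l\le2^{l+2}$ and, by (7),
$$\sum_{l=0}^\infty2^le_{n_l}\le C\|x_1\|^p. \tag{19}$$
Put $y_l=u_{n_l}$. Pointwise,
$$\sup_nu_n\le\sup_ly_l+\Big(\sum_{l=0}^\infty\Big[\max_{n_l\le n<n_{l+1}}u_n-y_l\Big]^2\Big)^{1/2}. \tag{20}$$
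By (12) and (19), the squared $L_2$ norm of the last term is at most $C\|x_1\|^p$. It remains to estimate $\sup_ly_l$.

Fix $J\geq1$ and, for $0\le l\le J$, let
$$w_l=\max_{l\le r\le J}y_r,\qquad w_l^i=\max_{l\le r\le J}u_{n_r}^i\in V_i .$$
Then $\|w_l-w_l^i\|_2^2\le\sum_{r\ge l}e_{n_r}$. With $\psi(y,w)=(y-w/2)_+^2$, we have
$$\tfrac14\big(w_l^2-w_{l+1}^2\big)\le\psi(y_l,w_{l+1})-\psi(y_l,w_l)\qquad(l<J).$$
Indeed, both sides vanish if $w_l=w_{l+1}$. Otherwise $y_l=w_l$, and the right-hand side exceeds the left-hand side by $(w_l-w_{l+1})^2/2$. Summing, and using $w_J=y_J$ and $\psi\ge0$, we get
$$\tfrac14w_0^2\le\tfrac12y_J^2+\sum_{l=0}^{J-1}\big[\psi(y_l,w_{l+1})-\psi(y_{l+1},w_{l+1})\big].$$

To bound the integral of the $l$-th bracket, sum (10) over $n_l\le n<n_{l+1}$, with $\beta=w_{l+1}/2$ and $\beta'=w_{l+1}^{i(n)}/2$. By (7) and (19),
$$\|w_0\|_2^2\le2\|x_1\|^p+C\sum_{n=1}^\infty\ell_n+C\sum_{l=0}^\infty2^l\sum_{r>l}e_{n_r}\le C\|x_1\|^p .$$
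Let $J\to\infty$. Monotone convergence and (20) give $\|\sup_nu_n\|_2^2\le C\|x_1\|^p$. Since $u_n=x_n^{p/2}$, this is (8). □

Theorem 3.2 also applies to some mappings which are not retractions, through a dilation in the spirit of Rota [24]. Recall that a Markov kernel $\pi$ is *reversible* for a probability measure $\mu$ if the measure $\mu(d\omega)\pi(\omega,d\omega')$ is symmetric.

**Corollary 3.3.** *Let $\mu$ be a probability measure, and let $T_1,\dots,T_m$ be the operators on $X$ given by Markov kernels $\pi_1,\dots,\pi_m$ which are reversible for $\mu$. Suppose that $\mathcal N_L=\mathbb N$ and $0<b\le t_n\le1/2$. Then the process*
$$x_{n+1}=(1-t_n)x_n+t_nT_{i(n)}x_n$$
*satisfies (8), and converges in norm and almost everywhere to a common fixed point of $T_1,\dots,T_m$.*

**Proof.** Equip $\Omega^{m+1}$ with the measure $\mu(d\omega_0)\prod_{i=1}^m\pi_i(\omega_0,d\omega_i)$, and identify $X$ with the functions of $\omega_0$. Let $E_0$ be the conditional expectation given $\omega_0$. For $i\ge1$, let $E_i$ be the conditional expectation given the symmetric events in $(\omega_0,\omega_i)$. For $x\in X$, reversibility gives $E_ix=(x(\omega_0)+x(\omega_i))/2$. Hence
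$$E_0\big((1-2t)x+2tE_ix\big)=(1-t)x+tT_ix .$$
Thus $\{x_n\}$ consists of every second term of a process (2) for $E_0,\dots,E_m$. Its control is $i(1),0,i(2),0,\dots$, which is quasi-periodic, and its parameters are $2t_1,1,2t_2,1,\dots$. Theorems 3.1 and 3.2 apply. The limit is fixed by all the $E_i$, and hence by all the $T_i$. □

**Remark 3.4.** Neither theorem extends to norm-one projections when $p=1$. Let $\{\delta_k\}$ be the unit vectors of $\ell_1$, and define
$$P_1\delta_{2k-1}=P_1\delta_{2k}=\delta_{2k},\qquad P_2\delta_1=\delta_1,\qquad P_2\delta_{2k}=P_2\delta_{2k+1}=\delta_{2k+1}\qquad(k\ge1).$$
Alternating these projections from $\delta_1$ produces $\delta_1,\delta_2,\delta_3,\dots$. This sequence does not converge in norm, and its supremum is not in $\ell_1$.

Hundal's example [17] shows that symmetry cannot be omitted from Theorem 3.1 when $p=2$. We leave open whether almost everywhere convergence holds for the nonlinear retractions, or for the more general controls, allowed in that theorem.
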